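# Bayesian Parameter Estimation for Partially Observed McKean-Vlasov Diffusions is as Hard as Inverting One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study how the cost of Bayesian parameter estimation for a partially observed McKean-Vlasov diffusion grows with the number $T$ of observations. Existing multilevel Markov chain Monte Carlo methods attain mean square error $\epsilon^2$ at a cost polynomial in $1/\epsilon$, with a constant that is exponential in $T$. We prove that, for smooth and efficiently computable interaction kernels, a cost polynomial in both $T$ and $1/\epsilon$ is achievable if and only if (infinitely-often) one-way functions do not exist. Hardness already occurs with a one-dimensional state, unit noise, a bounded pairwise interaction that is affine in one scalar parameter, a uniform prior and data drawn from the model. If one-way functions exist, there are such models whose posterior concentrates within $\exp(-T^c)$ of the true parameter, while no polynomial-time method approximates the posterior mean asymptotically better than the prior mean does. In contrast, the mean-field drift can be computed in polynomial time, and without interaction so can the posterior mean. The main tool is a theorem showing that a one-dimensional McKean-Vlasov equation can evaluate any Boolean circuit on the binary digits of its parameter, while a typical trajectory reveals only the output.

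## 1 Introduction

We consider Bayesian inference on a static parameter of a McKean-Vlasov (MV) stochastic differential equation (SDE), given noisy observations of one trajectory at times $1,\dots,T$. Jasra and Wu [10] combine particle Markov chain Monte Carlo (MCMC) [1] with a multilevel approximation of the laws, and obtain mean square error (MSE) $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-6})$. Ning and Wu [13] obtain the same cost with a law-dependent diffusion coefficient. Related estimation and simulation methods appear in [2, 5, 9].

In [10] the horizon is fixed, and the authors point out that their constant grows exponentially with it. Their experiments use $T=100$. For ordinary diffusions of fixed dimension this growth can be avoided. It is natural to hope that a better approximation of the laws, or a better sampler, would also remove it for MV SDEs. We show that this is impossible under the most basic assumption of cryptography, and that the assumption is necessary.

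We prove the following results.

- A one-dimensional MV SDE can apply any Boolean circuit to the digits of its parameter in polynomial time. A typical trajectory carries the output and almost no other information (Theorem 4.1).
- If one-way functions exist, there is a uniformly smooth family of models in which no polynomial-time estimator of the posterior mean improves asymptotically on the constant $1/2$, although the posterior is extremely concentrated (Theorem 4.2).
- Under the same assumption, there is a single model whose posterior contracts at any prescribed rate $T^{-r}$, while no polynomial-time estimator attains any polynomial rate (Theorem 4.3).
- Polynomial cost for all admissible models is equivalent to the non-existence of infinitely-often one-way functions (Theorem 4.4).

The methods cited above concentrate on the intractability of the laws. In our examples the mean-field drift can be computed to exponential accuracy in polynomial time (Proposition 4.1). The obstruction is a different one: the law acts as a noiseless memory that can read the parameter digit by digit.

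The closest lower bound that we know is that of Gupta et al. [4], who derive the hardness of posterior sampling from one-way functions. There the dimension grows and the hard function is built into the prior. Dogariu et al. [3, Proposition E.2] use pseudorandom generators for a prediction problem, again in growing dimension. Here the state and the parameter are scalar, the prior is uniform and the noise is non-degenerate.

Several ideas are borrowed. Computation by smooth dynamics on the digits of a real number goes back to Moore [11]. Scheutzow [15] used closed equations for moments to produce non-trivial MV dynamics. The circuit that we embed is Naor's commitment scheme [12]. The principle that inference is easy on average in the absence of one-way functions is due to Impagliazzo, Levin and Luby [7, 8].

Our kernels are purpose-built and the polynomials involved have very large degree, so we give no simulations. The results limit what can be proved under general assumptions such as those of [10]. They do not assert that the Kuramoto examples of that paper are hard.

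Section 2 specifies the model and the notion of cost. Section 3 constructs the kernels. Section 4 contains the main results, and Appendix A proves the estimates on which they rest.

## 2 Problem Formulation

### 2.1 Model

For $\theta\in[0,1]$ consider the scalar equation

$$dX_t=b_\theta(t,X_t)\,dt+dW_t,\qquad b_\theta(t,x)=\int K_\theta(x,y)\,\mu_{t,\theta}(dy),\qquad X_0=0,\tag{2.1}$$

where $W$ is a standard Brownian motion and $\mu_{t,\theta}$ is the law of $X_t$ given $\theta$. The prior is uniform. We write $\theta_1,\theta_2,\dots$ for the binary digits of $\theta$, and $\theta^{(n)}=\sum_{j\le n}\theta_j2^{-j}$.

Given $X$, the observations $Y_1,Y_2,\dots$ are independent. All results hold for each of the following two schemes.

- **(O1)** $Y_t\sim\mathcal N(X_t,1)$.
- **(O2)** $Y_t\in\{-1,1\}$, with $\mathbb P(Y_t=y\mid X_t)=\frac12(1+ye^{-1/2}\sin X_t)$.

Let $\pi_T$ be the posterior of $\theta$ given $Y_{1:T}$, and let $\bar\theta_T$ be its mean.

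A family of kernels $\{K^k_\theta\}_{k\in\mathbb N}$ is *admissible* if it satisfies the two conditions below. A single kernel is regarded as a constant family.

- **(K1)** There is $C<\infty$ such that, for all $k,\theta,\theta'$ and $n\ge0$, the partial derivatives of order $n$ of $K^k_\theta$ in $(x,y)$ are bounded by $C^{n+1}(n!)^2$, and $\|K^k_\theta-K^k_{\theta'}\|_\infty\le C|\theta-\theta'|$.
- **(K2)** One algorithm, with access to the digits of $(\theta,x,y)$, evaluates $K^k_\theta(x,y)$ within $2^{-p}$ in time polynomial in $k+p+|x|+|y|$.

The kernels are bounded and Lipschitz, so (2.1) has a unique strong solution. This is the model of [10] with $d=d_\theta=1$, $\sigma=1$, $\xi_\theta=K_\theta$, and $a_\theta(x,s)=s$ on the range of the kernel. Scheme (O1) is used in the experiments of [10]. Scheme (O2) satisfies the lower bound on the observation density assumed in its theory.

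### 2.2 Cost

An *estimator* $\hat\theta\in[0,1]$ is the output of a Boolean circuit that reads random bits and finitely many digits of $Y_{1:T}$. Its *cost* is the size of the circuit. The circuit may depend arbitrarily on the model and on $T$. A randomized algorithm making $S$ bit operations yields an estimator of cost polynomial in $S$, so all implementable Monte Carlo methods are included.

Accuracy is measured by $\mathbb E[(\hat\theta-\bar\theta_T)^2]$, with $\theta$ drawn from the prior and the data drawn from the model. A lower bound in this sense also applies to methods required to be accurate on every data set. The constant $\hat\theta=1/2$ always has MSE at most $1/12$.

### 2.3 One-Way Functions

Let $U_n$ be uniform on $\{0,1\}^n$. A polynomial-time function $f$ is *one-way* if, for every $c>0$, every polynomial-size family of circuits finds a preimage of $f(U_n)$ with probability less than $n^{-c}$ for all large $n$. It is *infinitely-often one-way* if this holds for infinitely many $n$.

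A *generator* is a polynomial-time family of maps $\Gamma_k:\{0,1\}^k\to\{0,1\}^{3k}$. Set

$$\mathrm{Adv}_k(S)=\max_{\mathsf D}\big|\mathbb P(\mathsf D(\Gamma_k(U_k))=1)-\mathbb P(\mathsf D(U_{3k})=1)\big|,$$

where the maximum is over circuits $\mathsf D$ of size at most $S$. We use two classical theorems. Their reductions work one input length at a time, which gives the usual infinitely-often versions stated here.

- **(F1)** [6] If a one-way function exists, there is a generator such that, for every $c>0$, $\mathrm{Adv}_k(k^c)\le k^{-c}$ for all large $k$. If an infinitely-often one-way function exists, the same holds for infinitely many $k$.
- **(F2)** [8] Suppose that no infinitely-often one-way function exists. Then for every polynomial-time $f$ there are polynomial-size randomized circuits $\mathsf I_n$ such that, for all large $n$, the pairs $(U_n,f(U_n))$ and $(\mathsf I_n(f(U_n)),f(U_n))$ are within $1/n$ in total variation.

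## 3 Methodology

### 3.1 Introduction

The kernel will equal $1$ on most of the plane, so that $\mu_{t,\theta}$ is roughly a Gaussian cloud moving to the right at unit speed. The cloud passes over a row of open traps. When half of its mass has entered a distant interval, the interaction closes the traps, and each one retains a small packet from the trailing tail.

The packets then pull on one another through forces that are locally affine. Their means obey a closed linear system, up to exponentially small errors, in spite of the unit noise. This accuracy allows the packets to extract digits of $\theta$ and to evaluate a circuit. The packets holding the output then slightly alter the speed of the main cloud. The observed particle is unlikely to be trapped, so it sees the output but not the computation. Finally the cloud moves on, the traps open, and a larger stage can begin.

### 3.2 From Circuits to Networks

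Let $\psi(x)=e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$ on $(0,1)$, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. This standard step function is computable in polynomial time and satisfies $\|\psi^{(n)}\|_\infty\le C^{n+1}(n!)^2$. For $I=[a,a']$ set

$$\chi_I(x)=\psi(2(x-a)+1)\,\psi(2(a'-x)+1).$$

Thus $\chi_I=1$ on $I$, and $\chi_I=0$ at distance at least $1/2$ from $I$.

Fix a large even integer $q$. Put $\kappa=q^{-2}$ and $H_a(v)=\psi((v-a)/\kappa)$. Let $F$ be a circuit of NAND gates with $n$ inputs and size at most $q/2$, counting inputs, gates and outputs. Write $F(\theta)$ for $F(\theta_1,\dots,\theta_n)$, and $F_\nu(\theta)$ for its $\nu$th bit. Call $\theta$ *regular* if the fractional parts of $\theta,2\theta,\dots,2^{n-1}\theta$ are at distance at least $2\kappa$ from $\{0,\frac12,1\}$. The other values of $\theta$ have measure at most $8\kappa n\le4/q$.

We define a network with nodes $0,\dots,q$. Each node $j\ge1$ has a set $\mathrm{pa}(j)$ of one or two earlier nodes, its parents, and a function $g_j:\mathbb R\to[0,2]$.

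1. Node $1$ has parent $0$, and $g_1\equiv\theta$.
2. For $2\le j\le n$, node $j$ has parent $j-1$, and $g_j(v)=(2v-H_{1/2}(v))H_0(v)H_0(1-v)$.
3. For $1\le j\le n$, node $n+j$ has parent $j$ and function $H_{1/2}$. It represents the $j$th input of $F$.
4. Each gate, in topological order, receives two nodes. The first has function $H_{1/2}$, and its parents represent the inputs of the gate. The second has the first as its parent and function $1-H_{3/4}$. It represents the gate.
5. Any remaining node has parent $0$ and function $0$.

Let $j(\nu)$ be the node representing output $\nu$. Given positive weights $m_0,\dots,m_q$, define $v_0=0$ and

$$v_j=\frac{\sum_{l\in\mathrm{pa}(j)}m_l\,g_j(v_l)}{\sum_{l\in\mathrm{pa}(j)}m_l}.\tag{3.1}$$

Suppose that $\theta$ is regular and that $m_1,\dots,m_q$ are within 10% of a common value. Then, for $j\le n$, $v_j$ is the fractional part of $2^{j-1}\theta$, and $v_{n+j}=\theta_j$. The first node of a gate has value $1$ if both inputs equal $1$, and value at most $0.55$ otherwise. This gives the following property.

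- **(N)** All $v_j$ lie in $[0,1]$, and $v_{j(\nu)}=F_\nu(\theta)$. For each parent $l\neq0$ of $j$, the function $g_j$ is affine with slope $0$ or $2$ on $[v_l-\kappa,v_l+\kappa]$. If $0$ is the parent of $j$, then $g_j$ is constant.

### 3.3 One Stage

Set

$$L=q^{110},\quad \ell=q^{105},\quad w=q^{62},\quad h=q^{218},\quad \gamma=q^{-108},\quad m=\frac{q^{-54}}{\sqrt{2\pi}},\quad z=\sqrt{2\log q}.$$

For $0\le j\le q$ let $c_j=L^2-7zL+j\ell$ and $u_j(x)=(x-c_j)/w$. Trap $j$ is described by the nested intervals

$$P_j=[c_j-2w,\,c_j+3w],\qquad A_j=[c_j-w,\,c_j+3w],\qquad R_j=[c_j+2w,\,c_j+3w].$$

The traps are closed by mass in $B=[L^2,2L^2]$. Output $\nu$ is shown in the *slot*

$$J_\nu=\left[\tfrac32L^2+(\nu-1)h,\ \tfrac32L^2+\nu h\right].$$

Let $J_\nu^-$ be $J_\nu$ shortened by $1/2$ at each end. Define

$$\begin{aligned}
D^{q,F}_\theta(x,y)={}&-\sum_{j=0}^q(\chi_{A_j}+\chi_{R_j})(x)\Big\{\chi_B(y)+\sum_{l=0}^q\chi_{P_l}(y)\Big\}\\
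&+\frac14\sum_{j=1}^q\sum_{l\in\mathrm{pa}(j)}\chi_{A_j}(x)\chi_{P_l}(y)\big\{g_j(u_l(y))-u_j(x)\big\}\\
&+\frac\gamma m\sum_\nu\chi_{J_\nu^-}(x)\,\chi_{P_{j(\nu)}}(y)\,H_{1/2}(u_{j(\nu)}(y)).
\end{aligned}\tag{3.2}$$

The three lines operate the traps, the network and the output, respectively. The function $D^{q,F}_\theta$ is supported in $[L^2/2,\,2L^2+1]^2$.

### 3.4 Final Kernel

Take a finite or infinite sequence of even integers with $q_{i+1}\ge q_i^{221}$, and circuits $F_i$ of size at most $q_i/2$. Quantities belonging to stage $i$ carry the subscript $i$. Set $T_0=0$, $T_i=3L_i^2$ and

$$K_\theta=1+\sum_iD_\theta^{q_i,F_i}.\tag{3.3}$$

The stages have disjoint supports, and $|K_\theta|\le2$. The parameter enters only through the functions $g_1$, so $K_\theta$ is affine in $\theta$.

Near any point, only boundedly many terms of (3.2) are non-zero. They are built from boundedly many factors, each either affine and bounded on the support, or equal to $\psi$ of an affine function. All slopes are at most $2$ in absolute value, since $\kappa w\ge1$. Hence (K1) holds with an absolute constant. If $q_i$ and $F_i$ can be produced in time polynomial in $q_i$, then (K2) holds too, because only stages with $L_i^2\le2|x|$ matter at $(x,y)$.

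We will compare $X$ with the Gaussian process

$$Z_t=t+\int_0^t\zeta_\theta(s)\,ds+W_t,\qquad \zeta_\theta(s)=\sum_i\gamma_i\sum_\nu F_{i,\nu}(\theta)\mathbf 1_{J_{i,\nu}}(s).\tag{3.4}$$

On $[0,T_i]$ it depends on $\theta$ only through the words $F_1(\theta),\dots,F_i(\theta)$.

## 4 Theory

Throughout, $C$ and $c$ are positive constants that may change from line to line. Our first theorem needs no computational assumption.

**Theorem 4.1.** *There are absolute constants $C$ and $q_\star$ such that, if $q_1\ge q_\star$, the solution of (2.1) with kernel (3.3) has the following properties at every stage $i$.*

1. $\displaystyle\int_0^1\big\|\mathrm{Law}_\theta(X_{[0,T_i]})-\mathrm{Law}_\theta(Z_{[0,T_i]})\big\|_{\mathrm{tv}}\,d\theta\le C/q_1.$
2. *Some function of $Y_{1:T_i}$ equals $F_i(\theta)$ with probability at least $1-C/q_i$.*

*Proof.* Suppose that, on some time interval,

$$\int(b_\theta(t,X_t)-1-\zeta_\theta(t))^2dt<\delta^2$$

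with probability at least $1-\delta'$. Switch the drift of $X$ to $1+\zeta_\theta$ when the running integral reaches $\delta^2$. This changes the path with probability at most $\delta'$. By Girsanov's theorem, the switched process has relative entropy at most $\delta^2/2$ with respect to the process with drift $1+\zeta_\theta$ and the same initial law. By Pinsker's inequality, $X$ is within $\delta'+\delta/2$ of the latter process in total variation.

Let $\theta$ be regular for all stages; this excludes measure at most $C/q_1$. Summing Lemmata A.2 and A.6 over the stages, we may take $\delta=\delta'=C/q_1$ on $[0,T_i]$. This proves part 1.

For part 2, drop the index $i$ and let $\theta$ be regular for this stage. By (A.3) we may take $\delta=\delta'=C/q$ on $[L^2,3L^2]$. At a cost of $C/q$ in probability, we can therefore assume that $X$ is a Brownian motion with drift $1+\gamma F_\nu(\theta)$ during each time interval $J_\nu$.

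Put $V_t=\sin Y_t$ under (O1), and $V_t=Y_t$ under (O2). In both cases $|V_t|\le1$ and $\mathbb E[V_t\mid X]=e^{-1/2}\sin X_t$. Let $s<t<t+1$ be integers in $J_\nu$. The identity $2\sin x\sin x'=\cos(x-x')-\cos(x+x')$ gives

$$\mathbb E\big[V_tV_{t+1}\mid X_{[0,s]},Y_{1:s}\big]=\tfrac12e^{-3/2}\cos(1+\gamma F_\nu(\theta))+\mathcal O(e^{-2(t-s)}).$$

The average of $V_tV_{t+1}$ over the slot thus estimates the first term with bias and variance $\mathcal O(1/h)$. The two possible values of that term differ by at least $c\gamma$. By Chebyshev's inequality, the nearer one identifies $F_\nu(\theta)$ except with probability $C/(\gamma^2h)=Cq^{-2}$. There are at most $q$ slots. ∎

We now choose the circuits. Fix a generator $\Gamma$ and integers $p\le k$. Take the first $4kp$ digits of $\theta$ whose indices are even and larger than $k$. Cut them into pairs $(r_j,s_j)\in\{0,1\}^{3k}\times\{0,1\}^k$, for $1\le j\le p$. Following Naor [12], set

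$$F^{k,p}(\theta)=\big(r_j,\ \Gamma_k(s_j)\oplus\theta_jr_j\big)_{1\le j\le p}.\tag{4.1}$$

This word depends only on the first $9k^2$ digits. There is a fixed integer $a$ such that, for $k\ge2$, it is computed by a circuit of size at most $k^a/2$ that can be produced in polynomial time. It has two properties.

- **Binding.** The digits $\theta_{1:p}$ can be recovered from $F^{k,p}(\theta)$, except with probability $p2^{-k}$. Indeed, $r_j$ has the form $\Gamma_k(s)\oplus\Gamma_k(s')$ with probability at most $2^{-k}$. Otherwise, $\theta_j=0$ exactly when the second component lies in the range of $\Gamma_k$.
- **Hiding.** Given any value of $\theta_{1:k}$, a circuit of size $S$ distinguishes $F^{k,p}(\theta)$ from an independent uniform word with advantage at most $p\,\mathrm{Adv}_k(S+Ck)$. To see this, replace the strings $\Gamma_k(s_j)$ by uniform strings one at a time, fixing all other random variables at each step.

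**Theorem 4.2.** *For every generator there are an admissible family $\{K^k_\theta\}$, affine in $\theta$, a constant $C$ and horizons $T(k)\le k^C$ such that the following hold for all large $k$, with $T=T(k)$.*

1. $\mathbb E\big[\pi_T(\{\theta':|\theta'-\theta|>2^{-k}\})\big]\le C/k$.
2. *Every estimator of cost $S$ satisfies*
$$\mathbb E[(\hat\theta-\bar\theta_T)^2]\ \ge\ \frac1{12}-\frac Ck-k\,\mathrm{Adv}_k\big((S+k)^C\big).$$

*In particular, if one-way functions exist, the family can be chosen so that all estimators of polynomial cost have MSE at least $\frac1{12}-o(1)$.*

*Proof.* Use one stage, with $q=2k^a$, $F=F^{k,k}$ and $T=3q^{220}$. For the finitely many $k$ with $q<q_\star$, take $K^k\equiv1$.

By Theorem 4.1(2) and binding, a function of the data equals $\theta_{1:k}$ with probability at least $1-C/k$. A posterior draw $\theta'$ has the same joint law with the data as $\theta$. Hence $\theta'_{1:k}=\theta_{1:k}$ with probability at least $1-2C/k$. This proves part 1, and also gives $\mathbb E[(\bar\theta_T-\theta)^2]\le C/k$.

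For part 2, consider a test that receives $\theta_{1:k}$ and a word. It simulates observations of the process (3.4) associated with that word, computes $\hat\theta$ from them, and accepts with probability $(\hat\theta-\theta^{(k)})^2$. The digits read by the estimator can be simulated within $2^{-k}$ in total variation, so the test has size at most $(S+k)^C$.

If the word is $F(\theta)$, Theorem 4.1(1) shows that the acceptance probability is at most $\mathbb E[(\hat\theta-\theta)^2]+C/k$. If the word is independent and uniform, then $\hat\theta$ is independent of $\theta^{(k)}$. The acceptance probability is then at least $\mathrm{Var}(\theta^{(k)})=(1-4^{-k})/12$. Hiding bounds the difference between these two probabilities. We conclude by using

$$\mathbb E[(\hat\theta-\theta)^2]=\mathbb E[(\hat\theta-\bar\theta_T)^2]+\mathbb E[(\bar\theta_T-\theta)^2].$$

The final assertion follows from (F1). ∎

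The constant $1/12$ is optimal. Under the stronger standard assumption that some generator has $\mathrm{Adv}_k(2^{k^c})\le k^{-2}$ for large $k$, the theorem shows that MSE $1/13$ already costs $\exp(T^{c'})$ for some $c'>0$.

For one fixed model, $\bar\theta_T$ is a bounded martingale. Any fixed accuracy is then reached with boundedly many observations, so a lower bound for a single model must let the accuracy vary with $T$.

**Theorem 4.3.** *Suppose that one-way functions exist, and let $r\ge1$. There are a single admissible kernel $K_\theta$, affine in $\theta$, and constants $C,c>0$ with the following properties.*

1. *For all $T$, $\mathbb E\big[\pi_T(\{\theta':|\theta'-\theta|>T^{-r}\})\big]\le CT^{-c}$.*
2. *For every $\rho>0$ and every sequence of estimators $\hat\theta_T$ of cost polynomial in $T$,*
$$\limsup_{T\to\infty}\mathbb P(|\hat\theta_T-\theta|\le T^{-\rho})\le\tfrac1{10},\qquad \limsup_{T\to\infty}\mathbb P(|\hat\theta_T-\bar\theta_T|\le T^{-\rho})\le\tfrac1{10}.$$

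*In particular, for this model no method attains MSE $\epsilon^2$ at cost polynomial in $T$ and $1/\epsilon$.*

*Proof.* Take the generator from (F1) and a large even $k_1$. Set

$$k_{i+1}=k_i^{221},\qquad q_i=k_i^a,\qquad p_i=\lceil r\log_2T_{i+1}\rceil,\qquad F_i=F^{k_i,p_i}.$$

For large $k_1$ we have $p_i\le k_i$, and the bound in Theorem 4.1(1) is at most $1/10$.

If $T_i\le T<T_{i+1}$, the data determine $\theta_{1:p_i}$ except with probability $C/q_i+p_i2^{-k_i}\le CT^{-c}$. Since $2^{-p_i}\le T^{-r}$, part 1 follows as in the previous proof. Taking $c\le1$, we also have $\mathbb E[(\bar\theta_T-\theta)^2]\le CT^{-c}$.

For part 2, let $T_{i-1}<T\le T_i$ and $M=\lceil\rho\log_2T\rceil$. The event $|\hat\theta_T-\theta|\le T^{-\rho}$ implies the event

$$\mathsf E=\{|\hat\theta_T-\theta^{(M)}|\le3\cdot2^{-M}\}.$$

Replacing $X$ by $Z$ changes $\mathbb P(\mathsf E)$ by at most $1/10$.

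Since $\log T_i$ grows geometrically, there is an integer $N=N(r,\rho)$ such that $p_{i-N}\le M/2$ for all large $T$. Replace the words of stages $i,i-1,\dots,i-N+1$ by independent uniform words, in that order. At each such stage $i'$, both $T$ and $k_i$ are bounded by a fixed power of $k_{i'}$. Also, for large $T$, the first $k_{i'}$ digits determine $\theta^{(M)}$ and all earlier words. The later words have already been replaced. By hiding and (F1), each of the $N$ replacements changes $\mathbb P(\mathsf E)$ by $o(1)$.

The remaining words do not involve the digits with odd index in $(M/2,M]$. There are at least $M/4-1$ such digits, and they are now independent of $\hat\theta_T$ and of the other digits. At most seven values of $\theta^{(M)}$ satisfy $\mathsf E$. Its probability is therefore at most $14\cdot2^{-M/4}$, which tends to zero. This proves the first bound.

For the second bound it suffices to take $\rho<c/2$. Then $\mathbb P(|\bar\theta_T-\theta|>T^{-\rho})\to0$, and we apply the first bound with $\rho/2$. The last assertion follows by taking $\epsilon=1/T$. ∎

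The next result shows that the forward problem is not the obstacle, and that the interaction is essential. It is proved in Appendix A.2.

**Proposition 4.1.** *For every admissible family the following hold.*

1. *The drift $b_\theta(t,x)$ can be computed within $2^{-p}$ in time polynomial in $k+p+t+|x|$.*
2. *Given access to the digits of $\theta$, the data $Y_{1:T}$ rounded to $p$ binary places can be simulated within $\epsilon$ in total variation, in time polynomial in $k+p+T+1/\epsilon$.*
3. *If $K^k_\theta(x,y)$ does not depend on $y$, then $\bar\theta_T$ can be estimated with MSE $\epsilon^2$ at cost polynomial in $k+T+1/\epsilon$.*

We can now characterize when polynomial cost is possible.

**Theorem 4.4.** *The following statements are equivalent.*

1. *For every admissible family, $\bar\theta_T$ can be estimated with MSE at most $\epsilon^2$ at cost polynomial in $k+T+1/\epsilon$.*
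2. *No infinitely-often one-way function exists.*

*Proof.* If statement 2 fails, then (F1) and Theorem 4.2 contradict statement 1 with $\epsilon^2=1/13$.

Conversely, assume statement 2, and let $N$ be a large power of two. Consider the procedure that draws $(k,T)$ uniformly from $\{1,\dots,N\}^2$, draws at least $N$ digits of $\theta$, and simulates the data within $1/N$ by Proposition 4.1(2), with $p=N$. It outputs $k$, $T$ and the rounded data. After padding, this is a polynomial-time function $f$ of $n=N^{a'}$ random bits, for a fixed integer $a'\ge3$.

Apply (F2) to $f$. Each pair $(k,T)$ has probability $N^{-2}$, so the error of $\mathsf I_n$ conditionally on that pair is at most $1/N$. Run $\mathsf I_n$ on the true rounded data and read the digits of $\theta$ from its answer. By Lemma A.7, their conditional law is, on average over the data, within $C/N$ of their posterior law in total variation. The mean of $N$ independent such draws has MSE at most $C/N$. Choose $N$ of order $k+T+\epsilon^{-2}$. ∎

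For the method of [10], the consequence is as follows. If one-way functions exist, no choice of proposals, couplings, levels or particle numbers makes the cost polynomial in $T$ throughout its class of models. This remains true if the approximated drift is replaced by the accurate drift of Proposition 4.1. It also remains true if $X_1,\dots,X_T$ are observed without noise, because Theorem 4.1(1) concerns the whole path. A polynomial bound in $T$ therefore requires assumptions beyond smoothness, boundedness and ellipticity.

## A Technical Proofs

### A.1 Analysis of a Stage

Fix $\theta$ and a stage $i$, and drop both from the notation, so that $T=3L^2$. Constants in this subsection are absolute, and $q_\star$ is sufficiently large. Write $\Phi$ for the standard normal distribution function. Set

$$\Delta=q^{101},\qquad t_\pm=L^2\pm\Delta,\qquad \lambda_0=q^{-10},\qquad \eta=\exp(-q^{3/2}),$$

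$$\alpha_t=\sum_{l=0}^q\mu_t(\chi_{P_l}),\qquad \beta_t=\alpha_t+\mu_t(\chi_B)\le1.$$

For $i\ge2$, the earlier stages lie in $[0,x_-]$, where $x_-=2L_{i-1}^2+1\le T_{i-1}\le q$. For $i=1$, put $x_-=0$; the drift is then $1$ on $(-\infty,x_-]$. By (3.2), for $x_-\le x\le7L^2$,

$$b(t,x)=1-\beta_t\sum_j(\chi_{A_j}+\chi_{R_j})(x)+e(t,x),\qquad |e(t,x)|\le\alpha_t.\tag{A.1}$$

The term $e$ is non-negative on the slots, and vanishes outside the slots and the supports of the $\chi_{A_j}$.

The lemmata are proved together, by induction on $i$. For $i\ge2$ the induction hypothesis is

$$\mathbb P(X_{T_{i-1}}\ge x_-+q_{i-1})\ge1-1/q_{i-1}.\tag{A.2}$$

Lemma A.6 establishes it for the next stage, for every $\theta$.

Define

$$\Omega_1=\big\{|W_t-W_s|\le q(1+\sqrt{t-s})\ \text{ for all }0\le s\le t\le T\big\}.$$

A union bound over pairs of integer times and over unit intervals gives $\mathbb P(\Omega_1^c)\le CT^2e^{-q^2/32}\le\eta^2/2$. On $\Omega_1$ we have $X_t\le7L^2$ for $t\le T$, so the path does not meet later stages.

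**Lemma A.1.** *Let $0<\lambda\le1$. On $\Omega_1$, if the drift along the path is at least $\lambda$ during $[s,t]\subset[0,T]$, then*

$$X_t-X_s\ge\lambda(t-s)/2-2q^2/\lambda.$$

*In particular, the path cannot move left by more than $2q^2/\lambda$ during this period. Its first and last visits during this period to an interval $I$ are at most $2|I|/\lambda+4q^2/\lambda^2$ apart. The mirror statements hold for drift at most $-\lambda$.*

*Proof.* Use $q(1+\sqrt{t-s})\le\lambda(t-s)/2+2q^2/\lambda$. ∎

For $i\ge2$, let $\mathsf N$ be the event that $X$ visits $(-\infty,x_-]$ during $[T_{i-1},T]$. For $i=1$, let $\mathsf N$ be empty.

**Lemma A.2.** *For $i\ge2$, $\mathbb P(\mathsf N)\le2/q_{i-1}$. For all $i$, $b\ge1/2$ on $[T_{i-1},T]\times(-\infty,x_-]$.*

*Proof.* Let $i\ge2$. The drift equals $1$ on $[x_-,L^2/2]$. A path starting at or above $x_-+q_{i-1}$ hits $x_-$ before $[L^2/2,\infty)$ with probability at most $e^{-2q_{i-1}}$. On $\Omega_1$, it cannot return from $L^2/2$ to $x_-$, by Lemma A.1. Together with (A.2), this bounds $\mathbb P(\mathsf N)$.

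Finally, $K\ge-2$, and $K(x,y)=1$ for $x\le x_-<y$. Hence $b(t,x)\ge1-3\mathbb P(\mathsf N)\ge1/2$ in the stated range. ∎

The next lemma shows that the traps close between times $t_-$ and $t_+$.

**Lemma A.3.**

1. *On $\Omega_1$, $|X_t-t-W_t|\le Cq^{73}$ for $t\le t_-$, and $X_t\le2L^2$ for $t\le\frac74L^2$.*
2. *For $t\le T$, $\alpha_t\le Cq^{-36}$.*
3. *For $t\in[t_+,\frac74L^2]$, $b(t,\cdot)\le-\lambda_0$ on every $R_j$.*

*Proof.* Let $t^\circ$ be the minimum of $t_-$ and the first time at which the continuous function $\alpha_t+2\beta_t$ reaches $1-\lambda_0$. Between $T_{i-1}$ and $t^\circ$, the drift is at least $\lambda_0$ on $(-\infty,7L^2]$, by (A.1) and Lemma A.2.

On $\Omega_1$, Lemma A.1 bounds the time spent during this period in $[0,x_-]$, and in each support of a $\chi_{A_j}$, by $Cw/\lambda_0=Cq^{72}$. Elsewhere to the left of the slots the drift is $1$. Since $T_{i-1}\le q$ and $|b-1|\le3$, we obtain $|X_t-t-W_t|\le Cq^{73}$ up to $t^\circ$, as long as the slots have not been reached. This bound itself prevents the path from reaching them.

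For every $t>0$, the density of $t+W_t$ is at most $C/L$ on $[L^2/2,\infty)$. Thus, for $t\le t^\circ$,

$$\alpha_t\le Cq^{74}/L+\eta^2\le Cq^{-36},\qquad \mu_t(\chi_B)\le1-\Phi\Big(\frac{\Delta}{2L}\Big)+\eta^2\le\frac12-\frac{q^{-9}}6.$$

These bounds give $\alpha_t+2\beta_t<1-\lambda_0$, so $t^\circ=t_-$.

Next, the event $\Omega'=\Omega_1\cap\{X_{t_-}\ge c_q+3\Delta\}$ fails with probability at most $1-\Phi(7z-1)+\eta^2\le q^{-48}$. On $\Omega'$, Lemma A.1 shows that the path stays to the right of $c_q+4w$ during $[t_-,T]$, with drift at least $1$. Hence $\alpha_t\le q^{-48}$ on $[t_-,T]$, which proves part 2.

Every path in $\Omega_1$ has $X_{t_-}\ge L^2-CqL$, and so does not return to $x_-$. Its drift after $t_-$ is therefore at most $1+q^{-48}$. This completes part 1.

On $\Omega'$ we have $X_t\ge t+W_t-Cq^{73}$. For $t\in[t_+,\frac74L^2]$ it follows that

$$\beta_t\ge\mathbb P(t+W_t\ge L^2+Cq^{73})-q^{-48}\ge\Phi\Big(\frac\Delta{2L}\Big)-q^{-48}\ge\frac12+\frac{q^{-9}}6.$$

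On $R_j$, (A.1) now gives $b\le1-2\beta_t+\alpha_t\le-\lambda_0$. ∎

Let $E_j=\{X_{5L^2/4}\in P_j\}$ and $m_j=\mathbb P(E_j)$. These are the weights that we use in (3.1).

**Lemma A.4.** *There is an event $\Omega_2\subset\Omega_1$, with $\mathbb P(\Omega_2^c)\le\eta^2$, on which $X$ stays in a single one of $P_0,\dots,P_q,B$ throughout $[\frac54L^2,\frac74L^2]$. Moreover, $m_0\ge m/2$, and $m_j=m(1+\mathcal O(q^{-3}))$ for $1\le j\le q$.*

*Proof.* Put $S_j=[c_j-w-1,\,c_j+2w]$ for $0\le j\le q$, and $S_{q+1}=[L^2+w,\infty)$. Let $S$ be their union.

Work on $\Omega_1$, between times $t_+$ and $\frac74L^2$. A path that reaches $S_j$, with $j\le q$, stays in $P_j$. Indeed, to leave it must cross either $[c_j-2w,\,c_j-w-1]$ against drift $1$, or $R_j$ against drift at most $-\lambda_0$. Lemma A.1 excludes both. Similarly, a path that reaches $S_{q+1}$ stays in $B$, by Lemmata A.1 and A.3(1).

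We next bound the time needed to reach $S$ after $t_+$. On $\Omega_1$, a path to the left of $S_0$ is within $CqL$ of it and has drift $1$. It arrives within time $CqL$.

Every other component $I$ of $S^c$ has left endpoint $c_j+2w$ for some $j$, and length at most $qL$. Choose $V\in C^1$ with $V'=-1$ to the left of $c_j+3w$, with $V'=1$ to the right of $c_j+3w+\frac12$, and with $V''=4$ in between. On these three parts of $I$ we have, respectively, $b\le-\lambda_0$, $b=1$ and $|b|\le3/2$. Therefore

$$\tfrac12V''+bV'\ge\lambda_0\quad\text{on }I.$$

The oscillation of $V$ on $I$ is at most $qL$. By Itô's formula and Markov's inequality, from any starting point the process leaves $I$ within time $2q^{11}L$ with probability at least $1/2$. There is room for $q^2$ such periods before $\frac54L^2$.

Let $\Omega_2$ be the part of $\Omega_1$ on which $S$ is reached during $[t_+,\frac54L^2]$. The Markov property gives $\mathbb P(\Omega_2^c)\le\eta^2/2+2^{-q^2}\le\eta^2$.

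To find the masses, put

$$I_0=(-\infty,c_0-3\Delta],\qquad I_j=[c_{j-1}+3\Delta,\,c_j-3\Delta]\ \ (1\le j\le q),\qquad I_{q+1}=[c_q+3\Delta,\infty).$$

On $\Omega_1$, a path with $X_{t_-}\in I_j$ cannot return to the preceding trap. If $j\le q$, it also cannot reach $S_j$ by time $t_+$, since it advances by at most $2\Delta+q(1+\sqrt{2\Delta})$. On $\Omega_2$ it therefore ends in $P_j$ if $j\le q$, and in $B$ if $j=q+1$.

For $x\in[c_0-2\ell,\,c_q+\ell]$ we have $(x-t_-)/\sqrt{t_-}=-7z+\mathcal O(q^{-4})$. The density of $t_-+W_{t_-}$ at such a point is

$$\frac{q^{-49}}{\sqrt{2\pi}\,L}\big(1+\mathcal O(q^{-3})\big)=\frac m\ell\big(1+\mathcal O(q^{-3})\big).$$

By Lemma A.3(1), $\mathbb P(X_{t_-}\in I_j)=m(1+\mathcal O(q^{-3}))$ for $1\le j\le q$, and $\mathbb P(X_{t_-}\in I_0)\ge m$. The probability that $X_{t_-}$ lies in none of the $I_j$ is at most $Cq\Delta m/\ell=Cmq^{-3}$. The claims follow. ∎

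Put $\tau=q^{120}$, $s_j=\frac54L^2+j\tau$ and $\eta_j=L^{j+2}\eta$. Then $s_q<1.3L^2$, and $\eta_q$ is smaller than any fixed negative power of $q$ for large $q$.

**Lemma A.5.** *Let $\theta$ be regular. For $1\le j\le q$ and $t\in[s_j,\frac74L^2]$,*

$$|u_j(X_t)-v_j|\le\kappa\ \text{ on }E_j\cap\Omega_2,\qquad \big|\mathbb E[(u_j(X_t)-v_j)\mathbf 1_{E_j}]\big|\le\eta_j.$$

*Proof.* Property (N) holds by Lemma A.4. We argue by induction on $j$, and take $t\in[s_{j-1},\frac74L^2]$.

On $\Omega_2$ we have $\chi_{P_l}(X_t)=\mathbf 1_{E_l}$. Lemma A.4 also gives $\beta_t=1+\mathcal O(\eta^2)$. By the Cauchy-Schwarz inequality,

$$\mathbb E\big[(1+|u_l(X_t)|)\mathbf 1_{\Omega_2^c}\big]\le CL^2\eta=C\eta_0.$$

Let $l$ be a parent of $j$. If $l=0$, then $g_j$ is constant. Otherwise, the first induction bound places $u_l(X_t)$, on $E_l\cap\Omega_2$, in an interval where $g_j$ is affine. The second induction bound controls its mean. In both cases,

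$$\mathbb E\big[\chi_{P_l}(X_t)\,g_j(u_l(X_t))\big]=m_l\,g_j(v_l)+\mathcal O(\eta_{j-1}).$$

Write $\bar m=\sum_{l\in\mathrm{pa}(j)}m_l\ge m/2$. By (3.1) and (3.2), for $x\in P_j$,

$$b(t,x)=1-\chi_{A_j}(x)-\chi_{R_j}(x)+\tfrac14\bar m\,\chi_{A_j}(x)\,(v_j-u_j(x))+\mathcal O(\eta_{j-1}).$$

Set $\lambda=m\kappa/20$, which is of order $q^{-56}$. In $P_j$ the drift is at least $\lambda$ where $u_j\le v_j-\kappa/2$, and at most $-\lambda$ where $u_j\ge v_j+\kappa/2$. By Lemma A.1, a path in $E_j\cap\Omega_2$ reaches the band between these regions within time $Cq^{118}\le\tau/2$. Afterwards it stays within distance $Cq^{58}\le\kappa w/2$ of that band. This proves the first bound from time $s_{j-1}+\tau/2$ onwards.

Let $y(t)=\mathbb E[(u_j(X_t)-v_j)\mathbf 1_{E_j}]$. The event $E_j$ is determined at time $s_0$, so later Brownian increments contribute nothing to this expectation. Also, $\chi_{A_j}=1$ and $\chi_{R_j}=0$ where $|u_j-v_j|\le\kappa$. For $t\ge s_{j-1}+\tau/2$ we thus have $|y(t)|\le1$ and

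$$w\,y'(t)=\mathbb E[b(t,X_t)\mathbf 1_{E_j}]=-\tfrac14\bar m\,y(t)+\mathcal O(\eta_{j-1}).$$

Consequently, for $t\ge s_j$,

$$|y(t)|\le e^{-\bar m\tau/(8w)}+C\eta_{j-1}/\bar m\le e^{-cq^4}+Cq^{54}\eta_{j-1}\le\eta_j.\qquad∎$$

It remains to describe the drift felt by a typical path.

**Lemma A.6.** *For every $\theta$ there is an event $\Omega_3$, with $\mathbb P(\Omega_3)\ge1-1/q$, on which $X_T\ge2L^2+1+q$. If $\theta$ is regular, then on $\Omega_3$,*

$$\int_{L^2}^T(b(t,X_t)-1-\zeta(t))^2dt\le Cq^{-3}.\tag{A.3}$$

*For regular $\theta$, the same bound holds for the integral over $[T_{i-1},T]$ on $\Omega_3\setminus\mathsf N$.*

*Proof.* Let $t'=L^2-(6z-1)L<t_-$ and $\Omega_3=\Omega_1\cap\{W_{t'}\ge-zL\}$. Then $\mathbb P(\Omega_3^c)\le\frac12e^{-z^2/2}+\eta^2\le1/q$.

On $\Omega_3$, Lemma A.3(1) gives $X_{t'}\ge c_q+L/2$. During $[t',T]$ the path therefore stays to the right of all traps, with drift at least $1$. Thus $X_t\ge t-CqL$, which proves the first assertion and closes the induction (A.2).

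Now let $\theta$ be regular. After $t'$ the drift along the path differs from $1$ only in the slots, and the path can visit them only during $[1.4L^2,1.6L^2]$. At those times, Lemmata A.4 and A.5 and property (N) give

$$b(t,x)=1+\gamma\,\chi_{J_\nu^-}(x)\big(F_\nu(\theta)+\mathcal O(q^{-3})\big),\qquad x\in J_\nu.$$

Hence $|X_t-t|\le CqL+2\gamma L^2\le Cq^2L$ on $[t',T]$.

The times within $Cq^2L$ of an endpoint of a slot have total length at most $Cq^3L$. At these times the integrand in (A.3) is at most $C\gamma^2$. At other times in the slots it is at most $C\gamma^2q^{-6}$, and elsewhere in $[t',T]$ it vanishes. The integral over $[t',T]$ is therefore at most

$$C\gamma^2q^3L+Cqh\gamma^2q^{-6}\le Cq^{-3}.$$

Finally, for $t\le t'$, Lemma A.3 gives

$$\beta_t\le Cq^{-36}+1-\Phi(6z-2)+\eta^2\le Cq^{-35}.$$

Thus $|b-1|\le Cq^{-35}$ in the traps, and the drift along the path is at least $1/2$ during $[T_{i-1},t']$. By Lemma A.1, the path spends a total time at most $Cqw=Cq^{63}$ in the traps. Outside $\mathsf N$ its drift is $1$ elsewhere, and $\zeta=0$ throughout this period. The integral over $[T_{i-1},t']$ is at most $Cq^{-7}$. ∎

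### A.2 The Forward Problem

Constants may now depend on the admissible family.

**Lemma A.7.** *If $P$ and $Q$ are joint laws of $(\theta,Y)$, then*

$$\mathbb E_P\|P(\cdot\mid Y)-Q(\cdot\mid Y)\|_{\mathrm{tv}}\le2\|P-Q\|_{\mathrm{tv}}.$$

*Moreover, rounding $Y_{1:T}$ to $p$ binary places changes the posterior by at most $CT2^{-p}$ in expected total variation.*

*Proof.* The left-hand side is the distance between $P$ and $P(dy)Q(d\theta\mid y)$. The latter is within $\|P-Q\|_{\mathrm{tv}}$ of $Q$, so the triangle inequality applies.

Rounding has no effect under (O2). Under (O1), replace each observation by an independent uniform point in its rounding cell. This changes the joint law by at most $CT2^{-p}$. The posterior under the new law is the posterior given the rounded data, so the first claim applies. ∎

*Proof of Proposition 4.1.* **Part 1.** Let $t\le T$. Take integers $N\ge C(T+p+|x|)$ and $\Pi=CN$, with sufficiently large constants.

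We first replace $K$ by a trigonometric polynomial. Multiply $K(x,y)$ by $\chi_{[-\Pi,\Pi]}(x)\chi_{[-\Pi,\Pi]}(y)$ and extend it with period $2\pi\Pi$. By (K1) and repeated integration by parts, its Fourier coefficients of order $n$ are at most $Ce^{-c\sqrt{n/\Pi}}$. Trigonometric interpolation of degree $\Lambda=N^4$ therefore gives, in time polynomial in $k+N$, a real kernel

$$\tilde K(x,y)=\sum_{|a|,|a'|\le\Lambda}\tilde K_{a,a'}\,e^{\mathrm i(ax+a'y)/\Pi}$$

that is bounded by $C$ and is within $e^{-N}$ of $K$ on $[-\Pi,\Pi]^2$.

Let $\tilde X$ solve (2.1) with this kernel and the same Brownian motion. Then $\mathbb P(|\tilde X_t|>\Pi)\le e^{-N}$. Since $K$ is Lipschitz, Gronwall's lemma bounds $\mathbb E|X_t-\tilde X_t|$ by $Ce^{CT-N}$. The two drifts satisfy the same bound on $[-\Pi,\Pi]$.

It now suffices to compute $f_j(t)=\mathbb E[e^{\mathrm ij\tilde X_t/\Pi}]$ for $|j|\le\Lambda$. By Itô's formula,

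$$f_j'=-\frac{j^2}{2\Pi^2}f_j+\frac{\mathrm ij}\Pi\sum_{a,a'}\tilde K_{a,a'}f_{j+a}f_{a'},\qquad f_j(0)=1.\tag{A.4}$$

Let $\tilde f$ solve (A.4) for $|j|\le M$, with $\tilde f_j=0$ for $|j|>M$. Put

$$\mathsf B=1+\sum_{a,a'}|\tilde K_{a,a'}|\le C\Lambda^2,\qquad d(t)=\sup_je^{-|j|/\Lambda}|f_j(t)-\tilde f_j(t)|.$$

While $d\le e^{-1}$, we have $|\tilde f_{a'}|\le2$ for $|a'|\le\Lambda$. Also $|f_j|\le1$ and $(|j|/\Pi)e^{-j^2s/(2\Pi^2)}\le s^{-1/2}$. Variation of constants gives

$$d(t)\le e^{-M/\Lambda}+9\mathsf B\int_0^t(t-s)^{-1/2}d(s)\,ds.$$

Multiplying by $e^{-C\mathsf B^2t}$ and taking suprema yields $d(t)\le2e^{C\mathsf B^2T-M/\Lambda}$.

Choose $M=\Lambda\lceil C\mathsf B^2T+4\mathsf B\Pi+2N\rceil$, which is polynomial in $N$. The condition $d\le e^{-1}$ then persists up to $T$, and

$$|f_j-\tilde f_j|\le Ce^{-2N}\qquad\text{for }|j|\le\max(\Lambda,4\mathsf B\Pi).$$

Moreover $\max_j|\tilde f_j|\le2$. Indeed, a first contact with the level $2$ would have to occur at an index $|j|>4\mathsf B\Pi$. There (A.4) gives $\frac d{dt}|\tilde f_j|\le-j^2/\Pi^2+4\mathsf B|j|/\Pi<0$, which is impossible.

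We are left with a quadratic ODE of polynomial dimension whose solution is bounded by $2$. We solve it by the Taylor method, as in [14]. Let $Q$, polynomial in $N$, bound the sum of the absolute coefficients in each equation. From any initial point of maximum norm at most $3$, the solution is analytic and bounded by $4$ on a complex disc of radius $1/(20Q)$. A Taylor step of half this length and order $n$ has error at most $C2^{-n}$, and errors grow by at most a factor $e^{CQT}$. Polynomial order and polynomial working precision therefore give error $e^{-2N}$. This proves part 1.

**Part 2.** The drift is bounded and Lipschitz in $x$. It is also Hölder continuous of order $1/2$ in $t$, since $|b(t,x)-b(s,x)|\le C\,\mathbb E|X_t-X_s|$.

Use the Euler scheme with dyadic step $\delta$, evaluating the drift within $\delta$ by part 1. By Girsanov's theorem and Pinsker's inequality, its total variation error is at most $C\sqrt{T\delta}$. Round the state to mesh $\delta^2$ before each step. This changes each Gaussian transition by at most $C\delta^{3/2}$, for a total error of $CT\sqrt\delta$, including the effect on the observations. Restricting the state to $[-1/\delta,1/\delta]$ and rounding the probabilities adds at most $CT\delta$. Take $\delta$ of order $(\epsilon/T)^2$.

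**Part 3.** Without interaction, rounding $\theta$ to mesh $\delta$ changes the drift by at most $C\delta$, uniformly in time. This can be included in the scheme of part 2 without changing its error bound. The rounded parameter and state then form a hidden Markov chain with polynomially many states and dyadic probabilities. Its posterior is computed exactly, in polynomial time, by the forward recursion. By Lemma A.7, taking $\delta$ of order $\epsilon^4/T^2$ and $2^{-p}$ of order $\epsilon^2/T$ gives MSE at most $\epsilon^2$. ∎
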